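\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\hTh}{\widehat{\bm{\Theta}}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\dx}{\dot{\bm{x}}}
\newcommand{\dy}{\dot{\bm{y}}}
\newcommand{\ty}{\widetilde{\bm{y}}}

\begin{document}
\title{Minimax Rates for Quantized Low-Rank Multivariate Regression via Dither Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-rank multivariate regression (LRMR) asks for a $d_1\times d_2$ coefficient matrix of rank $r$, given $n$ covariate-response pairs. Suppose the covariates and responses pass through dithered uniform quantizers with levels $\delta_1=O(1)$ and $\delta_2$. Chen, Wang and Ng proved the Frobenius error bound $(E+\delta_2+R\delta_1)\sqrt{r(d_1+d_2)/n}$, where $E$ is the noise level and $R$ bounds the operator norm of the matrix. We show that the same quantized data allow much smaller errors, under the same distributional assumptions, when the estimator can reproduce the response dither. A one-pass procedure cancels most of the quantization noise by quantizing its own predictions. With unquantized covariates its error is of order $\sqrt{E(E+\delta_2)r(d_1+d_2)/n}+\delta_2(\sqrt r d_1+r\sqrt{d_2})/n$, and we prove that this is minimax optimal up to absolute constants. With quantized covariates we obtain a corresponding bound, which is optimal whenever $rd_2\lesssim d_1^2$. We also determine the minimax rate of estimators that do not see the dither, which is smaller than the earlier bound in its dependence on $R\delta_1$. None of these rates contains a logarithmic factor.
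\end{abstract}

\begin{IEEEkeywords}
multiresponse regression, quantization, dithering, control variate, minimax rate.
\end{IEEEkeywords}

\section{Introduction}\label{sec1}
Data are rounded to finite precision before they are stored or transmitted, and coarse rounding saves memory, power and bandwidth. Adding a random dither before rounding makes the outcome unbiased \cite{schuchman,gray}. This suggests a convenient rule for statistical problems: treat a quantizer of level $\delta$ as extra noise of size $\delta$. This paper asks how much accuracy the rule gives away.

We study the question in low-rank multivariate regression (LRMR),
\begin{equation}\label{model}
\bm y_k=\Th_0^\top\bm x_k+\bm\epsilon_k,\qquad k=1,\dots,n,
\end{equation}
where $\Th_0\in\RR^{d_1\times d_2}$ has rank at most $r$ and operator norm at most $R$, and the noise has sub-Gaussian norm at most $E$. Throughout, we write
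\[
d:=d_1+d_2,\qquad D:=d_1+\sqrt{rd_2}.
\]
Chen, Wang and Ng \cite{cwn} quantize $\bm x_k$ at level $\delta_1$ with triangular dither and $\bm y_k$ at level $\delta_2$ with uniform dither. For a well-conditioned sub-Gaussian design, $\delta_1=O(1)$ and $n\gtrsim d$, their main results \cite[Theorems 1--2]{cwn} show that nuclear norm Lasso estimators satisfy
\begin{equation}\label{old}
\|\hTh-\Th_0\|_F\lesssim (E+\delta_2+R\delta_1)\sqrt{\frac{rd}{n}}.
\end{equation}
This matches the lower bound for unquantized data when $\delta_2+R\delta_1\lesssim E$. It leaves open what is possible when quantization is the dominant source of error.

The answer depends on whether the estimator knows the realized response dither. We call an estimator \emph{dither-aware} if it does and \emph{dither-blind} otherwise. The dither is independent of the data, so in practice a shared seed provides this knowledge, and neither the quantizer nor the transmitted values change. In the setting of (\ref{old}), we prove the following.
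\begin{itemize}
\item A dither-aware estimator, computed in one pass and without knowledge of $E$, $R$ or the data distributions, satisfies (Theorem \ref{thm2})
\begin{equation}\label{new}
\|\hTh-\Th_0\|_F\lesssim\sqrt{\frac rn\Big(E(E+\delta_2)d+R^2\delta_1^2d_1+R\delta_1\delta_2D\Big)}+\frac{\delta_2\sqrt r D}{n}.
\end{equation}
This is never of larger order than (\ref{old}). If $E+R\delta_1\le\delta_2$, its ratio to (\ref{old}) is at most of order $\sqrt{(E+R\delta_1)/\delta_2}+\sqrt{d/n}$. In particular, the error decays as $n^{-1}$ when $E=\delta_1=0$.
\item The bound (\ref{new}) is minimax optimal if $\delta_1=0$, or $rd_2\lesssim d_1^2$, or $R\delta_1\sqrt r\lesssim E\sqrt{d_2}$. Outside these cases we match every term except one (Theorem \ref{thm3}).
\item For dither-blind estimators, the class used in \cite{cwn}, the minimax rate is $(E+\delta_2)\sqrt{rd/n}+R\delta_1\sqrt{rd_1/n}$, and $n\gtrsim d_1$ samples suffice to attain it (Theorems \ref{thm1} and \ref{thm3}). Hence (\ref{new}) cannot be achieved without the dither.
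\end{itemize}

\subsection{Related works}
The rate $E\sqrt{rd/n}$ for unquantized LRMR is classical \cite{negahban,bunea,rohde}. For quantized LRMR, (\ref{old}) is the best bound we know of. Analogous $n^{-1/2}$ bounds for scalar responses appear in \cite{thramp}, and with quantized covariates in \cite{cnw,hill}. Hill and Slawski \cite{hill} also give a Cram\'er--Rao type lower bound for a single one-bit covariate.

Faster rates are known in other models. Decay of order $n^{-1}$ from noiseless dithered measurements appears in \cite{rangan}. In quantized compressed sensing it is attained efficiently, up to logarithms, by Matsumoto and Mazumdar \cite{matsumoto} and by Chen and Yuan \cite{chenyuan}; the latter also treat low-rank matrices under global measurements. Jung et al.\ \cite{jung} analyse low-noise and high-noise regimes separately. For estimating the direction in probit and logistic regression with $p$ Gaussian covariates and noise level $\sigma$, the rate is $\sqrt{\sigma p/n}+p/n$ up to logarithms \cite{kuchel,hsu}. See also \cite{rapp} for a scalar mean. These works assume exact covariates and scalar responses. In (\ref{model}) each response entry sees only one column of $\Th_0$, which changes the rate itself (Remark \ref{rem:local}).

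We borrow several ideas. The corrected sample covariance is from \cite{cnw,cwn}. The control variate in Lemma \ref{lem2} is a multi-level form of the correlated sampling estimator of Mayekar, Suresh and Tyagi \cite[Sec.~4.1]{mayekar}. The same difference of quantized values drives the iterations in \cite{matsumoto,chenyuan}, where square-root error recursions also arise. Our main new tools are an operator norm bound for the noise left after cancellation (Lemma \ref{lem4}) and lower bound constructions that capture the interaction of the two quantizers.

\subsection{Outline}
Section \ref{sec2} collects notation and standard facts. Section \ref{sec3} presents the estimators and their error bounds, and Section \ref{sec4} the lower bounds. Section \ref{sec5} concludes. Two longer proofs are in the Appendix.

\section{Preliminaries}\label{sec2}
\textbf{(Notation).} Let $[m]=\{1,\dots,m\}$. For a matrix $\bm M$, we write $\|\bm M\|_{op}$ and $\|\bm M\|_F$ for its operator and Frobenius norms, $\bm M^\dagger$ for its pseudo-inverse, and $\mathcal P_r(\bm M)$ for its singular value decomposition truncated at rank $r$. The letters $C,c$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants. Logarithms are natural, and $\mathscr U$ denotes the uniform distribution. We assume $1\le r\le\min\{d_1,d_2\}$, so that $d_1+\log d_2\le D\le d$.

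\subsection{High-dimensional probability}
Let $\|X\|_{\psi_2}=\inf\{s>0:\EE e^{X^2/s^2}\le2\}$, and for a vector let $\|\bm X\|_{\psi_2}=\sup_{\|\bm v\|_2=1}\|\bm v^\top\bm X\|_{\psi_2}$. Then $\|X\|_{L^2}\le\|X\|_{\psi_2}$ and $\PP(|X|\ge s)\le2\exp(-s^2/\|X\|_{\psi_2}^2)$. We use three standard facts \cite[Chapters 2 and 4]{vershynin}.
\begin{itemize}
\item[(F1)] Independent zero-mean variables satisfy $\|\sum_kX_k\|_{\psi_2}^2\lesssim\sum_k\|X_k\|_{\psi_2}^2$.
\item[(F2)] The unit sphere of $\RR^p$ has a $\frac14$-net with at most $9^p\le e^{3p}$ points. Over such nets, $\|\bm M\|_{op}\le2\max_{\bm u,\bm v}\bm u^\top\bm M\bm v\le2\max_{\bm u}\|\bm M^\top\bm u\|_2$.
\item[(F3)] For i.i.d.\ pairs $(\bm a_k,\bm b_k)\in\RR^p\times\RR^p$ and $m\ge p+t$, with probability at least $1-2e^{-t}$,
\[
\Big\|\frac1m\sum_{k=1}^m\bm a_k\bm b_k^\top-\EE\bm a_1\bm b_1^\top\Big\|_{op}\lesssim\|\bm a_1\|_{\psi_2}\|\bm b_1\|_{\psi_2}\sqrt{\frac{p+t}m}.
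\]
This is Bernstein's inequality combined with (F2).
\end{itemize}

\subsection{Dithered uniform quantization}
Let $\Q_\delta(a)=\delta(\lfloor a/\delta\rfloor+\frac12)$, applied entrywise, and let $\Q_0$ be the identity. A \emph{uniform dither} of level $\delta$ has law $\mathscr U[-\frac\delta2,\frac\delta2]$. A \emph{triangular dither} is the sum of two independent uniform dithers.

\begin{lemma}[\cite{schuchman,gray}]\label{lem1}
Fix $a\in\RR$.

{\rm(a)} For a uniform dither $\tau$, we have $\Q_\delta(a+\tau)-\tau-a\sim\mathscr U[-\frac\delta2,\frac\delta2]$. In particular, $\Q_\delta(a+\tau)-a$ has mean zero and modulus at most $\delta$.

{\rm(b)} For a triangular dither $\phi$, the variable $\Q_\delta(a+\phi)-a$ has mean zero, variance $\delta^2/4$ and modulus at most $3\delta/2$.
\end{lemma}

Given a guess $b$ of $a$, we can quantize the guess with the same dither and subtract its quantization noise. The result is still unbiased, and its variance is small if the guess is good.

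\begin{lemma}\label{lem2}
For $a,b\in\RR$ and a uniform dither $\tau$, let $\xi=\Q_\delta(a+\tau)-\Q_\delta(b+\tau)+b-a$. Then $\EE\xi=0$, $|\xi|\le\delta$ and $\EE\xi^2\le\delta|a-b|$.
\end{lemma}
\begin{proof}
We may assume $\delta>0$. Write $(a-b)/\delta=l+\pi$ with $l\in\mathbb Z$ and $\pi\in[0,1)$. The difference of the two quantized values lies in $\{\delta l,\delta(l+1)\}$, and its mean is $a-b$ by Lemma \ref{lem1}(a). So $\xi/\delta$ is a centered Bernoulli$(\pi)$ variable. Its variance is at most $\min\{\pi,1-\pi\}\le|a-b|/\delta$.
\end{proof}

\section{Quantized low-rank multivariate regression}\label{sec3}
We keep the data model and the quantization scheme of \cite{cwn}.

\begin{assumption}\label{ass}
The covariates $\bm x_k$ are i.i.d.\ and zero-mean, with $\|\bm x_k\|_{\psi_2}\le K$ and $\lambda_{\min}(\EE\bm x_k\bm x_k^\top)\ge\kappa_0>0$. The noise vectors $\bm\epsilon_k$ are i.i.d., zero-mean and independent of the covariates, with $\|\bm\epsilon_k\|_{\psi_2}\le E$. Model (\ref{model}) holds with $\rank(\Th_0)\le r$ and $\|\Th_0\|_{op}\le R$.
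\end{assumption}

The observations are
\[
\dx_k=\Q_{\delta_1}(\bm x_k+\bm\phi_k),\qquad \dy_k=\Q_{\delta_2}(\bm y_k+\bm\tau_k).
\]
The entries of $\bm\phi_k$ are triangular dithers of level $\delta_1$, and those of $\bm\tau_k$ are uniform dithers of level $\delta_2$. All dithers are independent of each other and of the data. Following \cite{cwn}, we speak of partial quantization if $\delta_1=0$ and of complete quantization otherwise. Our upper bounds involve $R$ only through $R\delta_1$, so partial quantization needs no norm constraint. Set
\[
\bar K:=K+\delta_1,\qquad A:=\bar K^2/\kappa_0\ge1,\qquad\bm\zeta_k:=\dx_k-\bm x_k.
\]
Conditioning on $\bm x_k$ and using Lemma \ref{lem1}(b) and (F1), we get
\begin{equation}\label{zeta}
\EE\dx_k\dx_k^\top=\EE\bm x_k\bm x_k^\top+\tfrac{\delta_1^2}4\bm I,\quad
\EE\dx_k\bm\zeta_k^\top=\tfrac{\delta_1^2}4\bm I,\quad
\|\bm\zeta_k\|_{\psi_2}\lesssim\delta_1,\quad\|\dx_k\|_{\psi_2}\lesssim\bar K.
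\end{equation}

\subsection{Regression on surrogate responses}
Both of our estimators are built from one operation. Given a set $\mathcal I\subset[n]$ of size $m$ and surrogate responses $(\ty_k)_{k\in\mathcal I}$, define
\begin{equation}\label{reg}
\mathcal R_{\mathcal I}(\ty):=\mathcal P_r\Big(\widehat{\bm\Sigma}^\dagger\,\frac1m\sum_{k\in\mathcal I}\dx_k\ty_k^\top\Big),\qquad
\widehat{\bm\Sigma}:=\frac1m\sum_{k\in\mathcal I}\dx_k\dx_k^\top-\frac{\delta_1^2}4\bm I.
\end{equation}

\begin{lemma}\label{lem3}
There is an absolute constant $C_0\ge1$ with the following property. Let Assumption \ref{ass} hold, $t\ge1$ and $m\ge C_0A^2(d_1+t)$. Suppose $\ty_k=\bm y_k+\bm\xi_k$, where, given $(\bm x_k,\bm\phi_k,\bm\epsilon_k)_{k\in\mathcal I}$, the entries $\xi_{kj}$ are independent, zero-mean and of modulus at most $\delta_2$. Put $\mathscr T=\frac1m\sum_{k\in\mathcal I}\dx_k\bm\xi_k^\top$. Then, with probability at least $1-Ce^{-t}$,
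\begin{align}
\|\mathcal R_{\mathcal I}(\ty)-\Th_0\|_{op}&\lesssim\frac{\bar K}{\kappa_0}\Big(E\sqrt{\frac{d+t}m}+R\delta_1\sqrt{\frac{d_1+t}m}\Big)+\frac{\|\mathscr T\|_{op}}{\kappa_0},\label{one}\\
\|\mathscr T\|_{op}&\lesssim\bar K\delta_2\sqrt{\frac{d+t}m}.\label{crude}
\end{align}
\end{lemma}
\begin{proof}
By (\ref{zeta}) and (F3), if $C_0$ is large then $\|\widehat{\bm\Sigma}-\EE\bm x_1\bm x_1^\top\|_{op}\le\kappa_0/2$ with probability at least $1-2e^{-t}$. On this event $\lambda_{\min}(\widehat{\bm\Sigma})\ge\kappa_0/2$, and $\sum_k(\bm u^\top\dx_k)^2\le2m\bar K^2$ for all unit $\bm u$.

Let $\bm M$ be the argument of $\mathcal P_r$ in (\ref{reg}). Substituting $\bm y_k=\Th_0^\top(\dx_k-\bm\zeta_k)+\bm\epsilon_k$ gives
\[
\widehat{\bm\Sigma}(\bm M-\Th_0)=\mathscr T+\underbrace{\frac1m\sum_k\dx_k\bm\epsilon_k^\top}_{\mathscr T_1}-\underbrace{\Big(\frac1m\sum_k\dx_k\bm\zeta_k^\top-\frac{\delta_1^2}4\bm I\Big)}_{\mathscr T_2}\Th_0.
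\]
By (\ref{zeta}) and (F3), $\|\mathscr T_2\|_{op}\lesssim\bar K\delta_1\sqrt{(d_1+t)/m}$. Next, condition on $(\bm x_k,\bm\phi_k)_k$ in the event above. For unit $\bm u,\bm v$, (F1) gives $\|\bm u^\top\mathscr T_1\bm v\|_{\psi_2}\lesssim\bar KE/\sqrt m$, so (F2) gives $\|\mathscr T_1\|_{op}\lesssim\bar KE\sqrt{(d+t)/m}$. Conditioning also on the noise, the same argument proves (\ref{crude}). Each of these three bounds fails with probability at most $2e^{-t}$.

Finally, $\rank(\Th_0)\le r$ implies $\|\mathcal P_r(\bm M)-\bm M\|_{op}\le\|\bm M-\Th_0\|_{op}$. Hence $\|\mathcal P_r(\bm M)-\Th_0\|_{op}\le2\|\bm M-\Th_0\|_{op}$, and (\ref{one}) follows.
\end{proof}

The error of (\ref{reg}) has rank at most $2r$, so its Frobenius norm is at most $\sqrt{2r}$ times its operator norm.

\subsection{The dither-blind estimator}
By Lemma \ref{lem1}(a), Lemma \ref{lem3} applies with $\ty_k=\dy_k$ and $\mathcal I=[n]$. This proves our first result.

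\begin{theorem}[Dither-blind estimation]\label{thm1}
Let Assumption \ref{ass} hold, $t\ge1$ and $n\ge C_0A^2(d_1+t)$. With probability at least $1-Ce^{-t}$, the estimator $\hTh_b:=\mathcal R_{[n]}(\dy)$ satisfies
\[
\frac{\|\hTh_b-\Th_0\|_F}{\sqrt{2r}}\le\|\hTh_b-\Th_0\|_{op}\lesssim\frac{\bar K}{\kappa_0}\Big((E+\delta_2)\sqrt{\frac{d+t}n}+R\delta_1\sqrt{\frac{d_1+t}n}\Big).
\]
\end{theorem}

\subsection{Dither cancellation}
We now use an earlier estimate to predict each response, and feed the prediction into Lemma \ref{lem2}. Let $N=\lfloor\log_2n\rfloor$, and for $i\in[N]$ let
\[
\mathcal I_i=\{k\in[n]:n2^{-i}<k\le n2^{1-i}\},\qquad m_i:=|\mathcal I_i|\ge\lfloor n2^{-i}\rfloor\ge n2^{-i-1}.
\]
These batches are disjoint. Start from $\Th^{(N+1)}=\bm0$, and for $i=N,N-1,\dots,1$ compute
\begin{equation}\label{alg}
\begin{aligned}
\bm b_k&=(\Th^{(i+1)})^\top\dx_k,\qquad
\ty_k=\dy_k-\Q_{\delta_2}(\bm b_k+\bm\tau_k)+\bm b_k\qquad(k\in\mathcal I_i),\\
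\Th^{(i)}&=\mathcal R_{\mathcal I_i}(\ty).
\end{aligned}
\end{equation}
The output is $\hTh_a:=\Th^{(1)}$. The procedure uses only $(\dx_k,\dy_k,\bm\tau_k)$ and $r,\delta_1,\delta_2$, and it sends no feedback to the quantizer. It costs $O(nd_1d)$ operations, plus one pseudo-inverse, matrix product and singular value decomposition per batch.

After cancellation, the quantization noise has small variance but occasionally jumps by about $\delta_2$. Moreover, its variance depends on the covariates. A net over both spheres would charge $\delta_2d$ for the jumps, which is too much when $d_2\gg d_1$. The next lemma, proved in the Appendix, charges only $\delta_2(d_1+\log d_2)$.

\begin{lemma}\label{lem4}
Let $(\bm z_k,\bm e_k,\bm\xi_k)\in\RR^{d_1}\times\RR^{d_2}\times\RR^{d_2}$, $k\in[m]$, be i.i.d.\ triples with
\[
\|\bm z_k\|_{\psi_2}\le1,\qquad\|\bm e_k\|_{\psi_2}\le\sigma,\qquad\sum_j\|e_{kj}\|_{L^2}\le S.
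\]
Suppose that, given $(\bm z_k,\bm e_k)$, the entries $\xi_{kj}$ are independent and zero-mean, with modulus at most $\delta$ and variance at most $\delta|e_{kj}|$. Then for $1\le t\le m$, with probability at least $1-Ce^{-t}$,
\[
\Big\|\sum_{k=1}^m\bm z_k\bm\xi_k^\top\Big\|_{op}^2\lesssim\delta mS+\delta\sigma(m+d_2)(d_1+t)+\delta^2(d_1+t+\log d_2)^2.
\]
\end{lemma}

The following theorem is the main result of the paper.

\begin{theorem}[Dither-aware estimation]\label{thm2}
Let Assumption \ref{ass} hold, $t\ge1$ and $n\ge8C_0A^2(d+t)$. Define
\[
\alpha:=\sqrt{\frac{E(E+\delta_2)(d+t)+R^2\delta_1^2(d_1+t)+R\delta_1\delta_2(D+t)}n},\qquad\beta:=\frac{\delta_2(D+t)}n.
\]
With probability at least $1-Ce^{-t}$, the output of (\ref{alg}) satisfies
\begin{equation}\label{main}
\frac{\|\hTh_a-\Th_0\|_F}{\sqrt{2r}}\le\|\hTh_a-\Th_0\|_{op}\lesssim\frac{\bar K}{\kappa_0}(\alpha+A\beta).
\end{equation}
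In particular, if $K,\kappa_0\asymp1$ and $n\ge Cd$, then the following hold with probability at least $1-Ce^{-d_1}$.

{\rm(a) (Partial Quantization).} If $\delta_1=0$, then
\[
\|\hTh_a-\Th_0\|_F\lesssim\sqrt{E(E+\delta_2)}\sqrt{\frac{r(d_1+d_2)}n}+\delta_2\frac{\sqrt r\,d_1+r\sqrt{d_2}}n.
\]

{\rm(b) (Complete Quantization).} If $0<\delta_1\lesssim1$, then $\hTh_a$ satisfies (\ref{new}).
\end{theorem}
\begin{proof}
Parts (a) and (b) are the case $t=d_1$ of (\ref{main}). To prove (\ref{main}), put
\[
\Gamma:=\frac{\bar K}{\kappa_0}(\alpha+A\beta),\qquad\rho_i:=\|\Th^{(i)}-\Th_0\|_{op},\qquad t_i:=t+i\le2^it.
\]
Let $i_0$ be the largest integer with $2C_0A^2(d_1+t)4^{i_0}\le n$. Then $1\le i_0\le N$, and for $i\le i_0$,
\[
m_i\ge n2^{-i-1}\ge C_0A^22^i(d_1+t)\ge C_0A^2(d_1+t_i).
\]
We analyse stage $i\le i_0$ conditionally on the batches processed before it, so that $\Th^{(i+1)}$ is a fixed matrix of rank at most $r$. Let $\bm\xi_k=\ty_k-\bm y_k$ and $\bm e_k=\bm y_k-\bm b_k$. By Lemma \ref{lem2}, given $(\bm x_k,\bm\phi_k,\bm\epsilon_k)_{k\in\mathcal I_i}$, the $\xi_{kj}$ are independent and zero-mean, with modulus at most $\delta_2$ and variance at most $\delta_2|e_{kj}|$. The proof of that lemma also shows that the conditional law of $\xi_{kj}$ depends only on $e_{kj}$. Hence Lemmas \ref{lem3} and \ref{lem4} both apply, with $t_i$ in place of $t$ and $\bm z_k=\dx_k/(C\bar K)$. Their conclusions hold at all these stages except with probability $\sum_iCe^{-t-i}\le Ce^{-t}$. We work on this event.

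\smallskip\noindent{\it Step 1. A crude bound at stage $i_0$.}

The bounds (\ref{one}) and (\ref{crude}) do not depend on the quality of the predictions. They give
\[
\rho_{i_0}\lesssim2^{i_0}\frac{\bar K}{\kappa_0}\Big(\alpha+\delta_2\sqrt{\frac{d+t}n}\Big).
\]
The sample size condition and the maximality of $i_0$ imply
\[
\sqrt{\frac{d+t}n}\le\frac1A\le8C_04^{i_0}A\,\frac{D+t}n.
\]
Therefore $\rho_{i_0}\le C_18^{i_0}\Gamma$ for an absolute constant $C_1\ge1$.

\smallskip\noindent{\it Step 2. A recursion for $i<i_0$.}

Let $\bm\Delta=\Th^{(i+1)}-\Th_0$, so that $\bm e_k=\bm\epsilon_k-\Th_0^\top\bm\zeta_k-\bm\Delta^\top\dx_k$. If $\bm M$ has $d_2$ columns and rank at most $2r$, then its column norms sum to at most $\sqrt{d_2}\|\bm M\|_F\le\sqrt{2rd_2}\|\bm M\|_{op}$. Applying this to $\Th_0$ and $\bm\Delta$ and using (\ref{zeta}), we may take
\[
\sigma=C(E+R\delta_1+\bar K\rho_{i+1}),\qquad S=C\big(Ed_2+\sqrt{rd_2}\,(R\delta_1+\bar K\rho_{i+1})\big)
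\]
in Lemma \ref{lem4}. It yields
\begin{align*}
\frac{\|\mathscr T\|_{op}^2}{\bar K^2}
&\lesssim\Big(1+\frac{d_2}{m_i}\Big)\frac{\delta_2E(d+t_i)+\delta_2(R\delta_1+\bar K\rho_{i+1})(D+t_i)}{m_i}+\frac{\delta_2^2(D+t_i)^2}{m_i^2}\\
&\lesssim16^i\big(\alpha^2+\bar K\beta\rho_{i+1}+\beta^2\big),
\end{align*}
where the second line uses $m_i\ge n2^{-i-1}$, $t_i\le2^it$ and $d_2\le n$. Insert this into (\ref{one}) and note that $\bar K^3\beta/\kappa_0^2\le\Gamma$. After enlarging $C_1$, we obtain
\begin{equation}\label{rec}
\rho_i\le C_14^i\big(\Gamma+\sqrt{\Gamma\rho_{i+1}}\big).
\end{equation}

\smallskip\noindent{\it Step 3. Solving the recursion.}

We claim that $\rho_i\le25C_1^216^i\Gamma$ for all $i\le i_0$. Step 1 gives the case $i=i_0$. If the claim holds for $i+1$, then (\ref{rec}) gives
\[
\rho_i\le C_14^i(1+20C_14^i)\Gamma\le25C_1^216^i\Gamma.
\]
The case $i=1$ is (\ref{main}).
\end{proof}

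\begin{remark}[Comparison with the Lasso bounds]
For $t\le d$, the sample size condition gives $A\beta\lesssim\delta_2\sqrt{d/n}$, and $\alpha\lesssim(E+\delta_2+R\delta_1)\sqrt{d/n}$. So (\ref{main}) implies the Frobenius bound $\bar K\kappa_0^{-1}(E+\delta_2+R\delta_1)\sqrt{rd/n}$ of \cite[Theorems 1--2]{cwn}, with failure probability $Ce^{-d}$. The two sample size conditions have the same order when $K,\kappa_0\asymp1$ and $\delta_1\lesssim1$. Our estimators need the rank bound $r$, whereas the Lasso estimators need $\Th_0$'s nuclear norm or a penalty calibrated to $K$, $E$ and $R$.
\end{remark}

\begin{remark}[One-bit responses]
The one-bit problem was left open in \cite{cwn}. Take $\delta_2=2(KR+E)\sqrt{t+\log(nd_2)}$. By a union bound, $\max_{k,j}|y_{kj}|<\delta_2/2$ with probability at least $1-2e^{-t}$, and then $\dy_k=\frac{\delta_2}2\operatorname{sign}(\bm y_k+\bm\tau_k)$ for all $k$. Hence (\ref{main}) holds with this $\delta_2$ when only the signs of the dithered responses are kept.
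\end{remark}

\section{Minimax lower bounds}\label{sec4}
In this section all estimators may also use the covariate dither. Thus a dither-blind estimator is any function of $(\dx_k,\bm\phi_k,\dy_k)_{k\le n}$, and a dither-aware estimator additionally sees $(\bm\tau_k)_{k\le n}$. Define
\begin{align*}
\Psi_a&:=\sqrt{\frac{E(E+\delta_2)d}n}+\sqrt{\frac{R\delta_1(R\delta_1+\delta_2)d_1}n}+\frac{\delta_2D}n,\\
\Psi_b&:=(E+\delta_2)\sqrt{\frac dn}+R\delta_1\sqrt{\frac{d_1}n}.
\end{align*}

\begin{theorem}[Lower bounds]\label{thm3}
Let $\bm x_k\sim\mathcal N(0,\bm I)$, $n\ge1$, $E,\delta_2\ge0$, $R>0$ and $0\le\delta_1\le1$. If $\delta_1>0$, assume $d_1\ge4$.

{\rm(a) (Dither-aware).} For every dither-aware $\hTh$, there are a noise law, either $\bm\epsilon_k=\bm0$ or $\bm\epsilon_k\sim\mathcal N(0,\frac{E^2}4\bm I)$, and a matrix $\Th_0$ with $\rank(\Th_0)\le r$ and $\|\Th_0\|_{op}\le R$, such that
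\[
\PP\Big(\|\hTh-\Th_0\|_F\ge c\sqrt r\min\{R,\Psi_a\}\Big)\ge\frac1{10}.
\]

{\rm(b) (Dither-blind).} For every dither-blind $\hTh$, the same holds with $\Psi_b$ in place of $\Psi_a$.
\end{theorem}

The proof is in the Appendix. The models in the theorem satisfy Assumption \ref{ass} with $K=2$ and $\kappa_0=1$. Let $\mathfrak M_a$ be the infimum of all $\rho$ such that some dither-aware estimator has $\PP(\|\hTh-\Th_0\|_F>\rho)\le\frac1{20}$ under every model satisfying Assumption \ref{ass} with these constants. Define $\mathfrak M_b$ in the same way for dither-blind estimators.

\begin{corollary}[Minimax rates]\label{cor}
Let $\delta_1$ and $d_1$ be as in Theorem \ref{thm3}. If $n\ge Cd_1$, then $\mathfrak M_b\asymp\sqrt r\min\{R,\Psi_b\}$. If $n\ge Cd$, then $\mathfrak M_a\asymp\sqrt r\min\{R,\Psi_a\}$ under any one of the conditions
\begin{equation}\label{cond}
\delta_1=0,\qquad rd_2\lesssim d_1^2,\qquad R\delta_1\sqrt r\lesssim E\sqrt{d_2}.
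\end{equation}
\end{corollary}
\begin{proof}
The lower bounds are Theorem \ref{thm3}. The zero estimator has error at most $\sqrt rR$. For the other upper bounds, take $t$ to be a large constant in Theorems \ref{thm1} and \ref{thm2}. Then $\alpha+A\beta\lesssim\Psi_a+(R\delta_1\delta_2\sqrt{rd_2}/n)^{1/2}$, and each condition in (\ref{cond}) makes the last term $O(\Psi_a)$.
\end{proof}

The second condition in (\ref{cond}) holds whenever $d_2\lesssim d_1$. If all three conditions fail, we do not claim that the extra term in this proof is necessary.

\begin{remark}[The effect of local measurements]\label{rem:local}
Let $E=\delta_1=0$. There are $nd_2$ scalar measurements and about $rd$ parameters. Scale global measurements to have the same average energy as the entries of $\bm y_k$. The parameter count that governs quantized compressed sensing \cite{chenyuan} then predicts the error $\delta_2rd/(n\sqrt{d_2})$. The true rate in LRMR is $\delta_2(\sqrt rd_1+r\sqrt{d_2})/n$, which for $d_1=d_2$ is larger by a factor of order $\sqrt{d_1/r}$. The reason is that $\Th_0$ may be supported on $r$ columns, in which case only $nr$ measurements are informative.
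\end{remark}

\begin{remark}[The norm constraint is necessary]
It was suggested in \cite[Remark 5]{cwn} that complete quantization requires a bound on the norm of $\Th_0$. Theorem \ref{thm3} proves this. The worst-case error grows linearly in $R$ even if $E=\delta_2=0$, the design distribution is known and all dithers are revealed.
\end{remark}

\section{Conclusions}\label{sec5}
In LRMR, treating response quantization as extra noise of size $\delta_2$ is optimal when the dither is discarded. When the dither is kept, quantizing the predictions lowers the effective noise level under partial quantization from $E+\delta_2$ to $\sqrt{E(E+\delta_2)}$, at the price of an unavoidable term of order $n^{-1}$. Covariate quantization adds an error that provably scales with the norm of the coefficient matrix.

Three questions remain. The first is the exact dither-aware rate when all conditions in (\ref{cond}) fail. The second is the optimal dependence on $\delta_1$ when $\delta_1\gg K$. The third is whether dither cancellation gives similar gains in the matrix response model of \cite{cwn}.

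\appendix
\subsection{The proof of Lemma \ref{lem4}}
\begin{proof}
If $\delta\sigma=0$ then $\bm\xi_k=\bm0$. Otherwise, rescale $\bm e_k$ and $\bm\xi_k$ so that $\delta=1$. Put $s=3d_1+t$. For a fixed unit vector $\bm u$, let $a_k=\bm u^\top\bm z_k$ and $\bm Z_k=\sum_{l\le k}a_l\bm\xi_l$. Note that $\EE e^{a_k^2}\le2$. We bound $\|\bm Z_m\|_2$ by expanding its square and stopping, a classical device for vector-valued martingales. We drop the index $k$ when a single sample is concerned, and we repeatedly use $e^x\le1+xe^x$ for $x\ge0$.

\smallskip\noindent{\it Step 1. The largest $\|\bm\xi_k\|_2$.}

Let $\ell=\sigma(m+d_2)$ and $L=3\ell+t+\log d_2$. Since $\|\bm e\|_1=\max_{\bm g\in\{\pm1\}^{d_2}}\bm g^\top\bm e$,
\[
\PP(\|\bm e\|_1>\ell)\le2^{d_2+1}e^{-(m+d_2)^2/d_2}\le2e^{-2m}.
\]
As $e^x\le1+2x$ on $[0,1]$, we have $\EE[e^{\|\bm\xi\|_2^2}\mid\bm z,\bm e]\le e^{2\|\bm e\|_1}$. When $\|\bm e\|_1\le\ell$, this is at most $1+2\|\bm e\|_1e^{2\ell}$. Apply Markov's inequality to $e^{\|\bm\xi\|_2^2}-1$, and use $\EE\|\bm e\|_1\le d_2\sigma$ and $m\sigma\le e^\ell$. This gives
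\[
m\,\PP(\|\bm\xi\|_2^2>L,\ \|\bm e\|_1\le\ell)\le\frac{2md_2\sigma e^{2\ell}}{e^L-1}\le4d_2e^{3\ell-L}=4e^{-t}.
\]
Also $2me^{-2m}\le e^{-m}\le e^{-t}$. So the event $\mathcal E=\{\max_k\|\bm\xi_k\|_2^2\le L\}$, which does not involve $\bm u$, has probability at least $1-5e^{-t}$.

\smallskip\noindent{\it Step 2. The diagonal terms.}

Let $W_k=a_k^2\min\{\|\bm\xi_k\|_2^2,L\}$. Since $W/(4L)\le a^2/4$, conditioning on $(\bm z,\bm e)$ and applying Cauchy--Schwarz gives
\[
\EE e^{W/(4L)}\le1+\frac1{4L}\sum_j\EE\big[a^2e^{a^2/4}|e_j|\big]\le1+\frac{CS}L.
\]
By Markov's inequality, $\sum_kW_k\le V:=4CmS+4Ls$ with probability at least $1-e^{-s}$.

\smallskip\noindent{\it Step 3. One-dimensional marginals.}

Let $\|\bm v\|_2\le1$ and $0\le\mu\le\frac12$, and put $\Lambda=\log\EE[e^{\mu a\bm v^\top\bm\xi}\mid\bm z,\bm e]\ge0$. Hoeffding's lemma gives $\Lambda\le a^2/8$. The inequality $e^x\le1+x+\frac{x^2}2e^{|x|}$, applied to each coordinate, gives $\Lambda\le\frac{\mu^2}2a^2e^{|a|/2}\sum_jv_j^2|e_j|$. Combining the two bounds and using Cauchy--Schwarz,
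\begin{equation}\label{mgf}
\EE e^{\mu a\bm v^\top\bm\xi}\le1+\EE\Lambda e^\Lambda\le1+\frac{\mu^2}2\sum_jv_j^2\|e_j\|_{L^2}\big\|a^2e^{|a|/2+a^2/8}\big\|_{L^2}\le e^{C\sigma\mu^2}.
\end{equation}

\smallskip\noindent{\it Step 4. The cross terms.}

With $C$ as in (\ref{mgf}), set
\[
\mu=\min\Big\{\frac12,\sqrt{\frac s{m\sigma}}\Big\},\qquad b=\frac{(C+1)s}\mu\lesssim s+\sqrt{m\sigma s},\qquad B=\sqrt V+2b.
\]
Let $\nu$ be the first $k$ with $\|\bm Z_k\|_2>B$, or $\infty$ if there is none. The vector $\bm v_k=\bm1_{\{k\le\nu\}}\bm Z_{k-1}/B$ is determined by the first $k-1$ samples and has norm at most $1$. Let $M=\sum_{k\le m}a_k\bm v_k^\top\bm\xi_k$. Iterating (\ref{mgf}) gives $\EE e^{\mu M}\le e^{Cm\sigma\mu^2}\le e^{Cs}$, so $\PP(M>b)\le e^{-s}$.

Suppose that $\mathcal E$ holds, $\sum_kW_k\le V$ and $M\le b$. If $\nu\le m$, then
\[
B^2<\|\bm Z_\nu\|_2^2=\sum_{k\le\nu}a_k^2\|\bm\xi_k\|_2^2+2BM\le V+2Bb\le B^2,
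\]
a contradiction. Hence $\|\bm Z_m\|_2\le B$.

Finally, take a union bound over $\bm u$ in the net of (F2). With probability at least $1-7e^{-t}$, the operator norm in the lemma is at most $2B$. Since $B^2\lesssim mS+Ls+m\sigma s+s^2$, the claim follows.
\end{proof}

\subsection{The proof of Theorem \ref{thm3}}
We write $\mathsf H$ for entropy, $\mathsf I$ for mutual information and $h$ for the binary entropy function. The Fisher information of a variable with absolutely continuous density $f$ is $\mathsf J=\int f'^2/f$. The squared Hellinger distance $\mathrm{Hel}^2(f,g)=\int(\sqrt f-\sqrt g)^2$ is subadditive over products, and $\mathrm{Hel}$ dominates the total variation distance \cite[Sec.~2.4]{tsybakov}. Since $\|(\sqrt f)'\|_{L^2}^2=\mathsf J/4$,
\begin{equation}\label{hel}
\mathrm{Hel}^2\big(f,f(\cdot-a)\big)\le a^2\mathsf J/4.
\end{equation}
We also use Lemmas \ref{lem5} and \ref{lem6} below.

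\begin{proof}
It suffices to prove the bound for each term of $\Psi_a$ or $\Psi_b$ separately, and terms that vanish need no proof. We may give the estimator extra information.

\smallskip\noindent{\it Step 1. Reduction to a hypercube.}

This step follows the methods of Assouad and Fano. Let $p\le d_1$ and $q\le d_2$ satisfy $\min\{p,q\}\ge r/8$. Let $\Om$ be uniform on $\{\pm1\}^{p\times q}$, and set
\[
\Th(\Om)=\Th_*+\gamma\begin{bmatrix}\Om&\bm0\\\bm0&\bm0\end{bmatrix}.
\]
Here $\Th_*$ is fixed, $\|\Th_*\|_{op}\le R/2$, and every $\Th(\Om)$ is required to have rank at most $r$. Suppose that for all $\gamma\le\gamma_0$ one of the following holds:
\begin{itemize}
\item[(i)] flipping any one entry of $\Om$ changes the law of the data by at most $\frac12$ in total variation;
\item[(ii)] $\mathsf I(\Om;\text{data})\le pq/8$.
\end{itemize}
We claim that then, for some admissible $\Th_0$, with probability at least $\frac1{10}$,
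\begin{equation}\label{red}
\|\hTh-\Th_0\|_F\gtrsim\min\{\gamma_0\sqrt{pq},\,R\sqrt r\}.
\end{equation}

Estimate $\Om$ by the signs of the corresponding block of $\hTh-\Th_*$, and let $\theta$ be the fraction of wrong signs. Then $\|\hTh-\Th(\Om)\|_F^2\ge\gamma^2pq\theta$. Under (i), each sign is wrong with probability at least $\frac14$. Under (ii), independence of the entries, Fano's inequality and concavity of $h$ give $pq(\log2-h(\EE\theta))\le pq/8$, so $h(\EE\theta)>h(\frac14)$. In both cases $\EE\theta\ge\frac14$, and therefore $\PP(\theta\ge\frac18)\ge\frac17$.

By (F1) and (F2), $\|\Om\|_{op}\le C_*\sqrt{\max\{p,q\}}$ with probability at least $\frac{24}{25}$, for an absolute $C_*$. Since $\frac17-\frac1{25}>\frac1{10}$, some $\Om$ obeying this norm bound has $\PP(\theta\ge\frac18\mid\Om)\ge\frac1{10}$. With $\gamma=\min\{\gamma_0,R/(2C_*\sqrt{\max\{p,q\}})\}$ we have $\|\Th(\Om)\|_{op}\le R$, and (\ref{red}) follows.

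The \emph{basic families} are those with $\Th_*=\bm0$ and $(p,q)=(d_1,r)$ or $(r,d_2)$.

\smallskip\noindent{\it Step 2. The term $\sqrt{E(E+\delta_2)d/n}$.}

Use the basic families with Gaussian noise, and reveal $\bm x_k$. The vector $\dy_k-\bm\tau_k$ determines $(\dy_k,\bm\tau_k)$ almost surely, because for $\delta_2>0$ the point $\dy_k$ is its nearest grid point. By Lemma \ref{lem1}(a),
\[
\dy_k-\bm\tau_k=\bm y_k+\bm w_k,
\]
where $\bm w_k\sim\mathscr U([-\frac{\delta_2}2,\frac{\delta_2}2]^{d_2})$ is independent of $(\bm x_k,\bm\phi_k,\bm\epsilon_k)$. Given the revealed variables, the entries of this vector are independent. Flipping $\Omega_{ij}$ shifts the $j$-th entry by $\pm2\gamma x_{ki}$ and leaves the others unchanged. Since $\mathsf J(\epsilon_{kj})=4/E^2$, Lemma \ref{lem5} gives $\mathsf J(\epsilon_{kj}+w_{kj})\lesssim1/(E(E+\delta_2))$. By (\ref{hel}), the two laws of the data satisfy
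\[
\mathrm{Hel}^2\lesssim\frac{n\gamma^2}{E(E+\delta_2)}.
\]
So (i) holds with $\gamma_0\asymp\sqrt{E(E+\delta_2)/n}$. Now apply (\ref{red}) with $pq=rd_1$ and $pq=rd_2$.

\smallskip\noindent{\it Step 3. The term $\sqrt{R\delta_1(R\delta_1+\delta_2)d_1/n}$.}

Here the unresolved parts of some covariates play the role of noise. Let $\bm\epsilon_k=\bm0$, $q=\min\{r,\lfloor d_1/4\rfloor\}$ and $p=d_1-3q$. Then $p\ge d_1/4\ge q\ge r/8$. For $j\le q$, let the $j$-th column of $\Th_*$ equal $R/4$ on the rows $T_j=\{p+3j-2,p+3j-1,p+3j\}$, and let all other entries be zero. Then $\|\Th_*\|_{op}=\sqrt3R/4\le R/2$, and $\Th(\Om)$ has at most $q\le r$ nonzero columns. For $j\le q$,
\[
y_{kj}=\gamma\sum_{i\le p}\Omega_{ij}x_{ki}+\eta_{kj},\qquad\eta_{kj}=\frac R4\sum_{i\in T_j}x_{ki}.
\]
Reveal $x_{k1},\dots,x_{kp}$, and condition on them and on $(\dx_k,\bm\phi_k)$. The remaining coordinates of $\bm x_k$ are then independent. Each has the standard normal density $\varphi$ conditioned on a cell $U$ of a shifted grid of width $\delta_1$. This conditional density $f_U$ is unimodal, so $\|f_U\|_{TV}=2\sup_U\varphi/\int_U\varphi$. Given the dither, the cell $U$ occurs with probability $\int_U\varphi$. Since $\sup_U\varphi\le\delta_1^{-1}\int_U\varphi+\int_U|\varphi'|$, averaging over $U$ gives
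\[
\EE\|f_U\|_{TV}\le2\Big(\frac1{\delta_1}+\int|\varphi'|\Big)\le\frac4{\delta_1}.
\]
Let $J_{kj}$ be the Fisher information of the conditional law of $\eta_{kj}$. The three cells involved are independent, so Lemma \ref{lem6} gives $\EE J_{kj}\lesssim(R\delta_1)^{-2}$. By Lemma \ref{lem5} and Jensen's inequality, the conditional Fisher information of $\eta_{kj}+w_{kj}$ has mean at most $C/(R\delta_1(R\delta_1+\delta_2))$. It is also independent of $x_{k1},\dots,x_{kp}$.

The sets $T_j$ are disjoint, so the entries of $\bm y_k+\bm w_k$ are conditionally independent. As in Step 2, (i) holds with $\gamma_0\asymp\sqrt{R\delta_1(R\delta_1+\delta_2)/n}$. Apply (\ref{red}) with $pq\gtrsim rd_1$.

\smallskip\noindent{\it Step 4. The term $\delta_2D/n$.}

Use the basic families with $\bm\epsilon_k=\bm0$, and reveal $\bm x_k$. The covariates and dithers are independent of $\Om$, so
\[
\mathsf I(\Om;\text{data})\le\sum_{k\le n}\sum_{j\le q}\mathsf H(\dot y_{kj}\mid\bm x_k,\tau_{kj}).
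\]
Given $\bm x_k$, the variable $y_{kj}$ has mean zero and variance $v^2=\gamma^2\sum_{i\le p}x_{ki}^2$. The value $\dot y_{kj}$ is determined by the indicators of the events $\{y_{kj}\ge l\delta_2-\tau_{kj}\}$, $l\in\mathbb Z$. Sum their entropies and average over $\tau_{kj}$. By Chebyshev's inequality and $h(u)\lesssim\min\{u,1-u\}^{2/3}$, the result is
\[
\frac1{\delta_2}\int_\RR h\big(\PP(y_{kj}\ge a\mid\bm x_k)\big)\,\mathrm da\lesssim\frac1{\delta_2}\int_\RR\min\Big\{1,\frac{v^2}{a^2}\Big\}^{2/3}\mathrm da\lesssim\frac v{\delta_2}.
\]
As $\EE v\le\gamma\sqrt p$, we get $\mathsf I(\Om;\text{data})\lesssim nq\gamma\sqrt p/\delta_2$. So (ii) holds with $\gamma_0\asymp\delta_2\sqrt p/n$. For the two families, $\gamma_0\sqrt{pq}$ is of order $\delta_2\sqrt rd_1/n$ and $\delta_2r\sqrt{d_2}/n$, respectively. This completes part (a).

\smallskip\noindent{\it Step 5. Dither-blind estimators.}

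By part (a), only the term $\delta_2\sqrt{d/n}$ remains. Use the basic families with $\bm\epsilon_k=\bm0$, and reveal $\bm x_k$. Given $\Om$ and the covariates, the $\dot y_{kj}$ are independent, and the law of each depends only on $y_{kj}$. Hence
\[
\mathsf I(\Om;\text{data})\le\sum_{k\le n}\sum_{j\le q}\big[\mathsf H(\dot y_{kj})-\mathsf H(\dot y_{kj}\mid y_{kj})\big].
\]
Let $u=y_{kj}/\delta_2$, which has law $\mathcal N(0,\lambda)$ with $\lambda=\gamma^2p/\delta_2^2$. If $|u|\le\frac12$, then $\dot y_{kj}=\pm\delta_2/2$ with probabilities $\frac12\pm u$, and $h(\frac12+u)\ge\log2-4u^2$. If $|u|>\frac12$, this lower bound is negative. Therefore $\mathsf H(\dot y_{kj}\mid y_{kj})\ge\log2-4\lambda$.

Next, $G=|\dot y_{kj}|/\delta_2-\frac12$ is a nonnegative integer with $\EE[G\mid u]=(|u|-\frac12)_+\le8u^4$. So $g:=\EE G\le24\lambda^2$. The geometric law maximizes entropy for a given mean, and $\log(1+x)\le\sqrt x$, whence
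\[
\mathsf H(\dot y_{kj})\le\log2+\log(1+g)+g\log(1+1/g)\le\log2+2\sqrt g\le\log2+10\lambda.
\]
Thus $\mathsf I(\Om;\text{data})\le14npq\gamma^2/\delta_2^2$, and (ii) holds with $\gamma_0\asymp\delta_2/\sqrt n$. Now (\ref{red}) gives part (b).
\end{proof}

\subsection{Auxiliary facts}
\begin{lemma}\label{lem5}
Let $\eta$ have Fisher information $J<\infty$, and let $w\sim\mathscr U[-\frac\delta2,\frac\delta2]$ be independent of $\eta$. Then $\mathsf J(\eta+w)\le\min\{J,6\sqrt J/\delta\}$, where the second bound is void if $\delta=0$.
\end{lemma}
\begin{proof}
Assume $\delta>0$. Let $f$ and $F$ be the density and distribution function of $\eta$. Put $J[a,b]=\int_a^bf'^2/f$ and $G(a)=F(a+\delta)-F(a)$, with the convention $0/0=0$. Up to a shift, $\eta+w$ has density $G/\delta$, so $\mathsf J(\eta+w)=\delta^{-1}\int G'^2/G$. By Cauchy--Schwarz,
\[
G'(a)^2=\Big(\int_a^{a+\delta}f'\Big)^2\le J[a,a+\delta]\,G(a).
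\]
Dividing by $G(a)$ and integrating gives the first bound. Since also $|G'(a)|\le f(a)+f(a+\delta)$,
\[
\frac{G'(a)^2}{G(a)}\le\sqrt{J[a,a+\delta]}\ \frac{f(a)+f(a+\delta)}{\sqrt{G(a)}}.
\]
Fix $b\in\delta\mathbb Z$. For $a\in[b-\delta,b]$, use $G(a)\ge F(b)-F(a)$ under $f(a)$, and $G(a)\ge F(a+\delta)-F(b)$ under $f(a+\delta)$. Both terms then integrate exactly, and
\[
\int_{b-\delta}^b\frac{G'^2}G\le2\sqrt{J[b-\delta,b+\delta]}\Big(\sqrt{F(b)-F(b-\delta)}+\sqrt{F(b+\delta)-F(b)}\Big).
\]
Summing over $b$ and applying Cauchy--Schwarz gives $\int G'^2/G\le4\sqrt{2J}\le6\sqrt J$.
\end{proof}

\begin{lemma}[{Bobkov, Chistyakov and G\"otze \cite[Proposition 4.1]{bcg}}]\label{lem6}
Let $X_1,X_2,X_3$ be independent, with densities $f_1,f_2,f_3$ whose total variations $\|f_i\|_{TV}$ as functions on $\RR$ are finite. Then
\[
\mathsf J(X_1+X_2+X_3)\le\frac12\sum_{i<j}\|f_i\|_{TV}\|f_j\|_{TV}.
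\]
\end{lemma}
\end{document}
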